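# Capacity Region of Parallel Gaussian Relay Broadcast Channels with Compatible Degradation Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends private messages to $K$ receivers over $J$ parallel subchannels with the help of one dedicated relay. Each subchannel is physically degraded, but the degradation order of the relay and the receivers may differ between subchannels, so the whole channel need not be degraded. The orders are called *compatible* if any two receivers that are both weaker than the relay on some subchannel keep their relative order on all subchannels. For Gaussian subchannels, on each of which all nodes observe the same linear combination of the two inputs in noise, the capacity region is established for all $K$ and $J$ whenever the orders are compatible. The condition is exact for this formula: every incompatible family of orders admits a Gaussian channel on which the formula fails. For two receivers and discrete memoryless subchannels, the capacity region is established when the relay is not the strongest node of any subchannel.

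## I. Introduction

Cover and El Gamal [1] showed that the role of a relay depends on its place in the degradation order. A relay that is stronger than the receiver should decode and forward, and a weaker one has nothing to forward. For a broadcast channel, the degradation order of the receivers similarly dictates the order of the superposition layers [2].

The dedicated relay broadcast channel (RBC) [3] combines the two models. Bhaskaran [4] found the capacity region of the two-receiver Gaussian physically degraded RBC (PDRBC) in which the relay is strongest. Behboodi and Piantanida [5] obtained capacity results for semi-degraded and degraded Gaussian models. Wang, Wu and Ma [6] sorted the two-receiver PDRBCs into Types I, II and III, according to whether the relay is first, second or last in the order, and treated each type separately.

This classification raises a question: *what is the capacity region when several types occur in the same channel?* A frequency-selective channel can rank its nodes differently in each band. A half-duplex relay can be the strongest node in the band where it listens, and is the weakest in the band where it transmits.

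Two special cases are known. Without a relay, one obtains the parallel broadcast channel [7]–[9]. With one receiver, one obtains the parallel relay channel with degraded subchannels, solved by Liang and Kramer [10] and by Liang, Veeravalli and Poor [11]. Its capacity can exceed the sum of the subchannel capacities. For two private messages, [10] gives bounds, which need not match, for a parallel model in which one receiver acts as the relay. General Gaussian broadcast relay networks have constant-gap approximations [12]. We know of no exact result for a dedicated relay, several receivers and varying orders.

Our main result is the Gaussian capacity region for any number of receivers and subchannels, provided that the orders are compatible and all nodes of a subchannel observe the same combination of the inputs. It covers every mixture of the three Gaussian types of [6], and also many channels in which the receivers change order. Compatibility is necessary for the formula to hold for all gains and noise levels. We do not determine the capacity region for incompatible orders. We also solve the two-receiver discrete memoryless (DM) case without Type-I subchannels.

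The coding tools are those of [1], and the description of layers by power intervals follows Tse [9]. The converse starts from the entropy power method [2], [13] and channel enhancement [14]. These give two sets of bounds with *different* power splittings, one with and one without the relay's output. The main new step, Lemma 2, interpolates between them to find a single splitting that a code can use.

Section II gives the model and Section III the results. Sections IV and V contain the coding schemes and the outer bounds. Section VI treats incompatible orders.

*Notation:* Logarithms are to base 2, $C(x):=\frac12\log(1+x)$ and $x^+:=\max\{x,0\}$. For an interval $A$ with endpoints $0\le x\le y$, let $|A|:=y-x$ and
$$c(A,N):=\tfrac12\log\frac{y+N}{x+N}=C\Big(\frac{|A|}{x+N}\Big).$$
This quantity is additive over adjacent intervals and nonincreasing in $N$. It is zero for the empty interval.

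## II. System Model

The receiving nodes are the receivers $1,\dots,K$ and the relay $r$. Subchannel $j\in[1:J]$ has transmitter input $X_j$, relay input $X_{rj}$, and output $Y_{vj}$ at node $v$. The subchannels are memoryless and independent. A code of length $n$ and rates $\mathbf R=(R_1,\dots,R_K)$ consists of

- independent messages $M_k$, uniform on $[1:2^{nR_k}]$;
- an encoder that maps the messages to the transmitter's inputs;
- relay functions that choose the relay's inputs at time $i$ from its outputs on all subchannels before time $i$;
- for each $k$, a decoder that estimates $M_k$ from all outputs of receiver $k$.

The capacity region $\mathcal C$ is the closure of the set of rates attainable with vanishing average error probability.

Subchannel $j$ has a strict total order $>_j$ on the receiving nodes, where $u>_jv$ means that $u$ is stronger. It is physically degraded: given $X_{rj}$, the input $X_j$ and the outputs, listed from strongest to weakest, form a Markov chain. For $K=2$ we follow [6], but let either receiver be the stronger one:

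- Type I: $r>_j1>_j2$ or $r>_j2>_j1$.
- Type II: $1>_jr>_j2$ or $2>_jr>_j1$.
- Type III: $1>_j2>_jr$ or $2>_j1>_jr$.

For receivers $k,l$, write $k\succeq l$ if $k=l$ or if $k>_jl$ for every $j$. This is a partial order. The orders are **compatible** if
$$r>_jk>_jl\ \text{ for some } j\quad\Longrightarrow\quad k\succeq l. \tag{1}$$
For $K=2$, this says that the receivers never change order or that no subchannel is of Type I.

### A. Parallel Gaussian PDRBC

The outputs are
$$Y_{vj}=T_j+W_j(N_{vj}),\qquad T_j=\alpha_jX_j+\beta_jX_{rj}. \tag{2}$$
Here $\alpha_j,\beta_j\ge0$, and $0<N_{uj}\le N_{vj}<\infty$ whenever $u>_jv$. Each $W_j$ is a standard Brownian motion, drawn independently for each subchannel and time. Thus each node sees the output of the preceding node plus independent Gaussian noise. The expected average power, summed over the subchannels, is at most $P$ at the transmitter and at most $P_r$ at the relay.

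A *power choice* consists of nonnegative numbers $P_j^{\rm f},P_j^{\rm c},P_j^{\rm r}$ with $\sum_j(P_j^{\rm f}+P_j^{\rm c})\le P$ and $\sum_jP_j^{\rm r}\le P_r$. It determines
$$F_j=\alpha_j^2P_j^{\rm f},\qquad S_j=F_j+\Big(\alpha_j\sqrt{P_j^{\rm c}}+\beta_j\sqrt{P_j^{\rm r}}\Big)^2. \tag{3}$$
Here $S_j$ is the total received power, and $F_j$ is the fresh part, which the relay does not know in advance.

An *allocation* $\pi$ is a power choice together with a division of each $[0,S_j]$ into intervals $A_{kj}$, one for each receiver. The intervals are arranged in the order $>_j$, with the strongest receiver nearest to $0$. Length zero is allowed. Put $A^{\rm f}_{kj}=A_{kj}\cap[0,F_j]$ and $A^{\rm c}_{kj}=A_{kj}\setminus[0,F_j]$, and define
$$D_k=\sum_jc(A_{kj},N_{kj}),\qquad s_k=\sum_{j:\,k>_jr}c(A^{\rm f}_{kj},N_{kj}),\qquad g_k=\sum_{j:\,r>_jk}c(A^{\rm f}_{kj},N_{rj}). \tag{4}$$
In the scheme below, the layers of receiver $k$ can deliver rate $D_k$ to it. Of this, $s_k$ bypasses the relay. The same layers can supply rate $g_k$ to the relay.

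## III. Capacity Results for Parallel PDRBC

For $K=2$, let $\mathcal J_1=\{j:1>_j2\}$, and let $\mathcal J_2$ be its complement. Let $\mathcal R^{(2)}$ be the set of nonnegative pairs satisfying
$$R_1\le\sum_{j\in\mathcal J_1}I(X_j;Y_{1j}|U_j,X_{rj}), \tag{5a}$$
$$R_2\le\min\Big\{\sum_jI(U_j,X_{rj};Y_{2j}),\ \sum_jI(U_j;Y_{2j},Y_{rj}|X_{rj})\Big\} \tag{5b}$$
for some pmf $\prod_jp(u_j,x_j,x_{rj})$ with $U_j=X_j$ for $j\in\mathcal J_2$. Define $\mathcal R^{(1)}$ by exchanging the receivers.

**Theorem 1.** *For a two-receiver parallel DM-PDRBC with no Type-I subchannel, $\mathcal C$ is the closed convex hull of $\mathcal R^{(1)}\cup\mathcal R^{(2)}$.*

*Proof.* Sections IV-A and V-A give the two directions. ∎

In this case the relay needs to help only one receiver at a time. Our main result allows Type-I subchannels, where it may help several at once. Let $\mathcal R(\pi)$ be the set of nonnegative vectors such that, for every $k\in[1:K]$,
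$$R_k\le D_k,\qquad \sum_{l\succeq k}(R_l-s_l)^+\le\sum_{l\succeq k}g_l. \tag{6}$$
Let $\mathcal R$ be the convex hull of $\bigcup_\pi\mathcal R(\pi)$. The allocations form a compact set and (4) is continuous, so $\mathcal R$ is compact.

**Theorem 2.** *For every parallel Gaussian PDRBC (2) with compatible orders, $\mathcal C=\mathcal R$.*

*Proof.* Sections IV-B and V-B give the two directions. ∎

**Remark 1.** For $K=1$, (6) reads $R_1\le\min\{D_1,s_1+g_1\}$, as in [11]. For one Type-I subchannel it gives the region of [4]. For one Type-II subchannel with $1>r>2$ and unit gains it gives
$$R_1\le C\Big(\frac B{N_1}\Big),\qquad R_2\le\min\Big\{C\Big(\frac{S-B}{B+N_2}\Big),\ C\Big(\frac{F-B}{B+N_r}\Big)\Big\},$$
where $0\le B\le F\le P$ and $S=P+P_r+2\sqrt{(P-F)P_r}$. The square-root term is missing from the Type-II formula of [6, Theorem 4]. The converse there bounds the power of the sum of the inputs by $P+P_r$, which is not valid for correlated inputs.

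**Remark 2.** Our scheme ignores the relay's output wherever the relay is last in the order. Theorem 2 therefore remains true if those outputs are deleted. Taking $\beta_j=0$ on the other subchannels gives, under (1), the capacity region with a half-duplex relay whose listening subchannels are fixed.

**Theorem 3.** *For every family of orders that violates (1), there is a parallel Gaussian PDRBC (2) with these orders for which $\mathcal C\not\subseteq\mathcal R$.*

*Proof.* See Section VI. ∎

Hence $\mathcal C=\mathcal R$ holds for all channels (2) with given orders if and only if the orders are compatible.

## IV. Coding Schemes for Parallel PDRBC

Both schemes use many blocks, with independent random codebooks in each block. The last block carries no new messages. Each message is split into *direct bits* and *relayed bits*. The relay decodes the relayed bits in one block and sends them jointly with the transmitter in the next. Fixed dummy bits are used where needed in the first and last blocks.

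All rates below are to be reduced by an arbitrarily small factor. Each decoding step then has vanishing error probability by the packing lemma [15], when the preceding steps are supplied with their correct results. A union bound over the finitely many steps controls the total error. The loss due to the last block vanishes as the number of blocks grows.

### A. Inner bound for parallel DM-PDRBC

By symmetry and time sharing, it suffices to achieve (5). Let $\mathcal A=\{j:1>_jr>_j2\}$ and $\Delta_j=I(U_j;Y_{rj}|X_{rj})-I(U_j;Y_{2j}|X_{rj})$. Only $M_2$ has relayed bits, and their rate is
$$\rho=\min\Big\{\sum_jI(X_{rj};Y_{2j}),\ \sum_{j\in\mathcal A}\Delta_j\Big\}.$$

*1) Codebook and encoding:* The previous block's relayed bits select a relay codeword drawn from $\prod_jp(x_{rj})$. On subchannel $j$, superimpose a cloud codeword drawn from $p(u_j|x_{rj})$. It carries direct bits of $M_2$ at rate $I(U_j;Y_{2j}|X_{rj})$. For $j\in\mathcal A$ it also carries new relayed bits at rate at most $\Delta_j$. For $j\in\mathcal J_1$, superimpose a satellite codeword drawn from $p(x_j|u_j,x_{rj})$, carrying bits of $M_1$ at rate $I(X_j;Y_{1j}|U_j,X_{rj})$.

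*2) Decoding:* The relay decodes the clouds on $\mathcal A$. Receiver 1 is the strongest node on $\mathcal J_1$. Given the current relay codeword, it can therefore decode the clouds and satellites there. This also tells it the next relay codeword.

Receiver 2 first decodes the relay codewords of all blocks, and so learns all relayed bits. It then decodes the direct bits. Its rate is $\rho+\sum_jI(U_j;Y_{2j}|X_{rj})$, which equals the right side of (5b) by degradedness.

### B. Inner bound for parallel Gaussian PDRBC

Fix $\pi$ and $\mathbf R\in\mathcal R(\pi)$.

*1) Rate splitting:* Define
$$d_k=\sum_{j:\,r>_jk}c(A^{\rm f}_{kj},N_{kj}),\qquad \delta_k=\min\{(R_k-s_k)^+,d_k\},$$
$$x_k=(R_k-s_k)^+-\delta_k,\qquad e_k=g_k-\delta_k.$$
Since $d_k\le g_k$, we have $e_k\ge0$. Message $M_k$ has direct rate $\min\{R_k,s_k\}+\delta_k$ and relayed rate $x_k$. By (6),
$$x_k\le D_k-s_k-d_k=\sum_jc(A^{\rm c}_{kj},N_{kj}),\qquad \sum_{l\succeq k}x_l\le\sum_{l\succeq k}e_l. \tag{7}$$

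Regard $e_l$ as spare room in the layers of receiver $l$. We place the relayed bits of each $M_k$ in the room of receivers $l\succeq k$. Process the receivers in an order in which $l$ precedes $k$ whenever $l\succeq k$ and $l\ne k$. At each step use any admissible room that remains.

To see that enough remains for $k$, suppose that an earlier receiver $k'$ used the room of some $l\succeq k$. Then $e_l>0$, so $r>_jl$ for some $j$. Both $k$ and $k'$ are weaker than the relay on that subchannel. By (1) they are comparable, and hence $k'\succeq k$. The room left for $k$ is thus at least
$$\sum_{l\succeq k}e_l-\sum_{l\succeq k,\ l\ne k}x_l\ \ge\ x_k.$$

*2) Codebook:* For each $(k,j)$, generate a *fresh* Gaussian codebook of power $|A^{\rm f}_{kj}|$ and a *coherent* Gaussian codebook of power $|A^{\rm c}_{kj}|$.

- The fresh codeword carries direct bits of $M_k$ at rate at most $c(A^{\rm f}_{kj},N_{kj})$. These rates sum to $\min\{R_k,s_k\}$ over $\{j:k>_jr\}$, and to $\delta_k$ over the other subchannels.
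- If $r>_jk$, the fresh codeword also carries relayed bits placed in the room of $k$, up to a total rate of $c(A^{\rm f}_{kj},N_{rj})$. The room so provided is exactly $e_k$.
- The coherent codeword carries relayed bits of $M_k$ from the previous block, at rate at most $c(A^{\rm c}_{kj},N_{kj})$. By (7), all these bits fit.

*3) Encoding:* Let $\Phi_j$ and $\Psi_j$ be the sums of the fresh and the coherent codewords on subchannel $j$. The inputs are
$$X_j=\sqrt{\frac{P_j^{\rm f}}{F_j}}\,\Phi_j+\sqrt{\frac{P_j^{\rm c}}{S_j-F_j}}\,\Psi_j,\qquad X_{rj}=\sqrt{\frac{P_j^{\rm r}}{S_j-F_j}}\,\Psi_j,$$
where terms with zero denominator are omitted. Then $T_j=\Phi_j+\Psi_j$. To meet the power constraints, reduce the codebook powers slightly and let a node stay silent in any block where it would exceed its budget.

*4) Decoding:* Codewords are decoded and subtracted from the top of $[0,S_j]$ downward. Once everything above an interval $A$ is removed, a node with noise variance $N$ can decode the codeword of $A$ if the bits it does not know have rate below $c(A,N)$.

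The relay subtracts $\Psi_j$. It then decodes the fresh codewords of the receivers weaker than itself, which occupy the top of $[0,F_j]$. These contain all the new relayed bits.

Receiver $m$ makes two passes over the blocks. In the first, on each subchannel, it decodes its own coherent codeword and those of the weaker receivers. It thereby learns all relayed bits of every $M_l$ with $m\succeq l$.

In the second pass it considers the subchannels with $|A^{\rm f}_{mj}|>0$. On these, all coherent codewords have already been removed. It decodes the fresh codewords $(k,j)$ with $m>_jk$ or $k=m$. There are three cases.

- If $k>_jr$, the codeword has rate at most $c(A^{\rm f}_{kj},N_{kj})\le c(A^{\rm f}_{kj},N_{mj})$.
- If $m>_jr>_jk$, it has rate at most $c(A^{\rm f}_{kj},N_{rj})\le c(A^{\rm f}_{kj},N_{mj})$.
- If $r>_jm$, then $m\succeq k$ by (1). The relayed bits in the codeword belong to receivers $l$ with $m\succeq k\succeq l$, so they are known. The other bits have rate at most $c(A^{\rm f}_{kj},N_{kj})\le c(A^{\rm f}_{kj},N_{mj})$.

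Thus receiver $m$ recovers $M_m$. Time sharing gives $\mathcal R\subseteq\mathcal C$.

## V. Outer Bounds for Parallel PDRBC

The claimed regions are closed, convex and closed under decreasing the rates. It therefore suffices to fix an achievable $\mathbf R$ and weights $\mu_k\ge0$, and to find a point of the region with at least the same weighted sum.

Order the pairs $(i,j)$ of time and subchannel lexicographically; "earlier" refers to this order. Let $Q$ be uniform on $[1:n]$ and independent of everything else. Throughout, $\epsilon_n\to0$.

### A. Outer bound for parallel DM-PDRBC

By symmetry assume $\mu_1\le\mu_2$. At position $(i,j)$, let $U$ consist of $M_2$ and all earlier outputs of all nodes. It determines the current relay input. Apply Fano's inequality to $M_2$ with receiver 2's outputs, to $M_2$ with the relay's outputs added, and to $M_1$ with $M_2$ and all outputs. The chain rule gives, respectively,
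$$n(R_2-\epsilon_n)\le\sum_{i,j}I(U,X_r;Y_2),\qquad n(R_2-\epsilon_n)\le\sum_{i,j}I(U;Y_2,Y_r|X_r),$$
$$n(R_1-\epsilon_n)\le\sum_{i,j}I(X;Y_1,Y_2,Y_r|U,X_r),$$
where all variables are taken at $(i,j)$. The second bound uses that $X_r$ is a function of earlier relay outputs.

Let $U_j$ consist of $Q$ and the variable $U$ at $(Q,j)$. Since no subchannel is of Type I, we obtain, up to $\epsilon_n$, both (5b) and
$$R_1\le\sum_{j\in\mathcal J_1}I(X_j;Y_{1j}|U_j,X_{rj})+\sum_{j\in\mathcal J_2}I(X_j;Y_{2j}|U_j,X_{rj}).$$
Now replace $U_j$ by $X_j$ for $j\in\mathcal J_2$. This removes the last sum from the bound on $R_1$ and adds it to both terms in (5b). As $\mu_1\le\mu_2$, the weighted bound does not decrease. Only the marginals on the individual subchannels matter, so the resulting corner point lies in $\mathcal R^{(2)}$. Letting $n\to\infty$ proves Theorem 1.

### B. Outer bound for parallel Gaussian PDRBC

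*1) Ordering the receivers:* Say that $l$ *absorbs* $k$ if $l\ne k$, $l\succeq k$ and $\mu_l\ge\mu_k$. This is a strict partial order, so each absorbed receiver is absorbed by an unabsorbed one. Assign its message and its outputs to one such receiver. The code remains reliable, and the weighted sum rate does not decrease.

Relabel the unabsorbed receivers as $1,\dots,K$, with $\mu_1\le\dots\le\mu_K$. From now on, $M_k$ and $R_k$ denote their pooled messages and rates. Among these receivers,
$$l\succeq k\quad\Longrightarrow\quad l\le k. \tag{8}$$

Let $o(k,j)$ be the strongest of the receivers $k,\dots,K$ on subchannel $j$. Put
$$\tilde N_{kj}=N_{o(k,j),j},\qquad N'_{kj}=\min\{\tilde N_{kj},N_{rj}\}.$$
Both are nondecreasing in $k$.

Given a power choice, a *level array* $L$ consists of numbers $0=L_{0j}\le L_{1j}\le\dots\le L_{Kj}\le S_j$. With $I_{kj}=[L_{k-1,j},L_{kj}]$ and $I^{\rm f}_{kj}=I_{kj}\cap[0,F_j]$, define
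$$\tilde D_k(L)=\sum_jc(I_{kj},\tilde N_{kj}),$$
$$\tilde s_k(L)=\sum_{j:\,o(k,j)>_jr}c(I^{\rm f}_{kj},\tilde N_{kj}),\qquad \tilde g_k(L)=\sum_{j:\,r>_jo(k,j)}c(I^{\rm f}_{kj},N_{rj}).$$
Then $\tilde s_k\le\tilde D_k$, and
$$\tilde s_k(L)+\tilde g_k(L)=\sum_jc(I^{\rm f}_{kj},N'_{kj}). \tag{9}$$

*2) Two sets of bounds:*

**Lemma 1.** *There are a power choice and level arrays $B,B'$ such that $B'_{kj}\le\min\{B_{kj},F_j\}$ for all $k,j$, and*
$$R_k\le\tilde D_k(B),\qquad R_k\le\tilde s_k(B')+\tilde g_k(B')\qquad\text{for all }k. \tag{10}$$

*Proof.* At position $(i,j)$, let $V_k$ be the tuple of current outputs held by receivers $k,\dots,K$. For $k\ge1$, let $U_k$ consist of $M_{k+1},\dots,M_K$ and all earlier values of $V_k$. Let $U'_k$ consist of $U_k$ and all earlier relay outputs. Let $U_0=U'_0$ consist of all messages and all earlier outputs. The variable $U_0$ determines the current $T_j$ and is independent of the current $W_j$.

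Since $U_{k-1}$ contains $(M_k,U_k)$, Fano's inequality gives
$$
\begin{aligned}
n(R_k-\epsilon_n)&\le\sum_{i,j}I(M_k;V_k|U_k)\le\sum_{i,j}I(U_{k-1};V_k|U_k)\\
&=\sum_{i,j}\Big[h\big(T_j+W_j(\tilde N_{kj})\,\big|\,U_k\big)-h\big(T_j+W_j(\tilde N_{kj})\,\big|\,U_{k-1}\big)\Big].
\end{aligned}\tag{11}
$$
The equality holds because $V_k$ contains $T_j+W_j(\tilde N_{kj})$, and its other entries arise from this one by adding independent noise. Adding the relay's output to $V_k$ gives the same bound with $U'_k,U'_{k-1},N'_{kj}$.

Now take the variables at time $Q$, and include $Q$ in every $U_k$ and $U'_k$. For any such variable $U$ on subchannel $j$, define
$$\phi_j(U,N)=\frac{2^{2h(T_j+W_j(N)|U)}}{2\pi e}-N.$$
The conditional entropy power inequality [15] states that
$$2^{2h(Y+Z|U)}\ge2^{2h(Y|U)}+2\pi e\sigma^2$$
when $Z\sim\mathcal N(0,\sigma^2)$ is independent of $(Y,U)$. Hence $\phi_j$ is nondecreasing in $N$. It does not increase when $U$ is enlarged. Also $\phi_j(U_0,N)=0$, and the Gaussian maximum entropy bound gives
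$$0\le\phi_j(U,N)\le\mathsf E\big(T_j-f(U)\big)^2\quad\text{for every function }f. \tag{12}$$

Set $B_{0j}=B'_{0j}=0$, $B_{kj}=\phi_j(U_k,\tilde N_{kj})$ and $B'_{kj}=\phi_j(U'_k,N'_{kj})$. The two monotonicity properties give $B'_{kj}\le B_{kj}$ and
$$B_{k-1,j}\le\phi_j(U_{k-1},\tilde N_{kj})\le B_{kj}.$$
Thus (11) implies
$$R_k-\epsilon_n\le\sum_jc\big([B_{k-1,j},B_{kj}],\tilde N_{kj}\big).$$
The last two displays also hold with $U'$, $B'$ and $N'$.

Let $\lambda_jX_{rj}$ be the best linear estimate of $X_j$ from $X_{rj}$. Choose
$$P_j^{\rm r}=\mathsf EX_{rj}^2,\qquad P_j^{\rm c}=\lambda_j^2P_j^{\rm r},\qquad P_j^{\rm f}=\mathsf E(X_j-\lambda_jX_{rj})^2.$$
By orthogonality, this is a power choice and $\mathsf ET_j^2\le S_j$. So $B_{kj}\le S_j$ by (12). Since $U'_k$ determines $X_{rj}$, we may also take $f=(\alpha_j\lambda_j+\beta_j)X_{rj}$ in (12), which gives $B'_{kj}\le F_j$.

By (9), we now have (10) up to $\epsilon_n$. All parameters are bounded, so passing to a convergent subsequence completes the proof. ∎

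*3) Reduction to one level array:* A code built as in Section IV-B has only one array of levels. The next lemma supplies one, at the price of moving rate toward receivers of larger weight.

**Lemma 2.** *Under the conclusion of Lemma 1, there are a level array $L$ and numbers $y_k$ such that*
$$0\le y_k\le\tilde D_k(L)-\tilde s_k(L),\qquad \sum_{k\le t}y_k\le\sum_{k\le t}\tilde g_k(L)\qquad\text{for all }k,t, \tag{13}$$
$$\sum_{k\ge m}R_k\le\sum_{k\ge m}\big(\tilde s_k(L)+y_k\big)\qquad\text{for all }m. \tag{14}$$

*Proof.* We first find an array at which all of the following inequalities hold, for $1\le m\le t\le K$:
$$E(m):\qquad\sum_{k\ge m}R_k\le\sum_{k\ge m}\tilde D_k,$$
$$E(m,t):\qquad\sum_{k\ge m}R_k\le\sum_{k\le t}\tilde g_k+\sum_{k=m}^t\tilde s_k+\sum_{k>t}\tilde D_k.$$

Move from $B$ to $B'$ along a continuous path $L(\tau)$, $0\le\tau\le K$, one row at a time. In *stage* $q$, meaning $\tau\in[q-1,q]$, the rows $k<q$ equal those of $B'$, and the rows $k>q$ equal those of $B$. Row $q$ moves linearly from its value in $B$ to its value in $B'$. Since $B'\le B$, every $L(\tau)$ is a level array. Two facts hold throughout stage $q$.

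**(a)** $R_k\le\tilde D_k(L)$ for $k>q$.

This follows from (10), because $L_{kj}=B_{kj}$ and $L_{k-1,j}\le B_{k-1,j}$.

**(b)** $E(m,t)$ holds whenever $m\le q\le t$.

To prove this, put $G_{kj}=\min\{L_{kj},F_j\}$. By (9),
$$\sum_{k=m}^t(\tilde s_k+\tilde g_k)=\sum_j\sum_{k=m}^t\tfrac12\log\frac{G_{kj}+N'_{kj}}{G_{k-1,j}+N'_{kj}}.$$
The right side is nondecreasing in each of $G_{mj},\dots,G_{tj}$, since $N'_{kj}$ is nondecreasing in $k$. Moreover $G_{m-1,j}=B'_{m-1,j}$ and $G_{kj}\ge B'_{kj}$. The sum is therefore at least its value at $B'$, which is at least $\sum_{k=m}^tR_k$ by (10). Adding (a) for $k>t$ proves (b).

Call $\tau$ *good* if it belongs to some stage $q$ such that $E(m,t)$ holds at $L(\tau)$ for all $q<m\le t$. The good points form a closed set containing $K$. Let $\tau^*$ be the least good point, and take $L=L(\tau^*)$.

If $\tau^*=0$, then $L=B$. Every $E(m)$ follows from (10), and every $E(m,t)$ follows from goodness or from (b).

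Suppose that $\tau^*>0$, and let $q=\lceil\tau^*\rceil$. All $E(m,t)$ with $q<m\le t$ hold at $\tau^*$. This is immediate if goodness is witnessed by stage $q$. If it is witnessed by stage $q+1$, the missing case $m=q+1$ follows from (b) for that stage.

At each point of $(q-1,\tau^*)$, one of these finitely many inequalities fails. By continuity, one of them, say $E(m^*,t^*)$ with $q<m^*\le t^*$, is an equality at $\tau^*$. For $m\le q$, subtract this equality from $E(m,t^*)$, which holds by (b). The result is
$$\sum_{k=m}^{m^*-1}R_k\le\sum_{k=m}^{m^*-1}\tilde s_k.$$
Together with (a), this gives
$$\sum_{k\ge m}R_k\le\sum_{k=m}^{m^*-1}\tilde s_k+\sum_{k\ge m^*}\tilde D_k.$$
Since $\tilde s_k\le\tilde D_k$ and $\tilde g_k\ge0$, we obtain $E(m)$ for $m\le q$, and $E(m,t)$ for $m\le t<q$. Fact (a) gives $E(m)$ for $m>q$, and fact (b) gives the remaining $E(m,t)$.

It remains to choose $y$. Start from $y=0$. For $k=K,K-1,\dots,1$ in turn, raise $y_k$ as far as (13) permits. Fix $m$. If $y_k=\tilde D_k-\tilde s_k$ for every $k\ge m$, then (14) is $E(m)$.

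Otherwise, each $k\ge m$ with $y_k<\tilde D_k-\tilde s_k$ was stopped by an index $t_k\ge k$ for which
$$\sum_{l=k}^{t_k}y_l=\sum_{l\le t_k}\tilde g_l.$$
Let $t$ be the largest of these indices. Then $\sum_{l=m}^ty_l\ge\sum_{l\le t}\tilde g_l$, and $y_l=\tilde D_l-\tilde s_l$ for $l>t$. So (14) follows from $E(m,t)$. ∎

The weights are nonnegative and nondecreasing. Multiplying (14) by $\mu_m-\mu_{m-1}$, with $\mu_0=0$, and summing over $m$ gives
$$\sum_k\mu_kR_k\le\sum_k\mu_k\big(\tilde s_k(L)+y_k\big). \tag{15}$$

*4) Return to the original channel:* This is the only step of the converse that uses compatibility. Let $k_0$ be the least $k$ such that $r>_jo(k,j)$ for some $j$, with $k_0=K+1$ if there is none.

For $k<k_0$ we have $\tilde g_k=0$, and hence $y_k=0$ by (13). If $k_0\le K$, the receivers $k_0,\dots,K$ are all weaker than the relay on one subchannel. By (1) and (8),
$$k_0\succeq k_0+1\succeq\dots\succeq K. \tag{16}$$
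In particular, $o(k,j)=k$ for all $k\ge k_0$ and all $j$.

Give the interval $I_{kj}$ to receiver $o(k,j)$. As $k$ increases, $o(k,j)$ can only move down in $>_j$. So the intervals of each receiver are adjacent, and the receivers appear in the order required of an allocation. Receivers that get nothing, including the absorbed ones, have intervals of length zero.

Compute $D_k,s_k,g_k$ from (4). Every $I_{kj}$ with $k<k_0$ goes to a receiver stronger than the relay on subchannel $j$. Every $I_{kj}$ with $k\ge k_0$ stays with receiver $k$. Therefore
$$g_k=\tilde g_k\ \text{ for all }k,\qquad D_k-s_k\ge\tilde D_k-\tilde s_k\ \text{ for }k\ge k_0. \tag{17}$$
Each term of $\tilde s_k$ passes to a receiver $o(k,j)\ge k$, so
$$\sum_k\mu_ks_k\ge\sum_k\mu_k\tilde s_k. \tag{18}$$

Set $R^*_k=s_k+y_k$, and give the absorbed receivers rate zero. Then $R^*_k\le D_k$ by (13) and (17), together with $y_k=0$ for $k<k_0$. For any original receiver $v$, absorbed or not, (16) shows that $\{l\ge k_0:l\succeq v\}$ is empty or of the form $[k_0:t]$. The second constraint of (6) for $v$ is thus trivial or one of the inequalities (13).

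Finally, add each unused interval $[L_{Kj},S_j]$ to that of receiver $K$. This can only increase $D_K$, $s_K$ and $g_K$, so $\mathbf R^*$ still satisfies (6). We have constructed an allocation $\pi$ with $\mathbf R^*\in\mathcal R(\pi)$. By (15) and (18),
$$\sum_k\mu_kR_k\le\sum_k\mu_kR^*_k.$$
This proves Theorem 2.

## VI. Proof of Theorem 3

If (1) fails, the subchannels can be numbered so that two receivers $k,l$ satisfy $r>_1k>_1l$ and $l>_2k$. Take $P=3$, $P_r=1$, $(\alpha_1,\beta_1)=(1,0)$ and $(\alpha_2,\beta_2)=(0,1)$. Set all other gains to zero. On subchannel 1, use noise variance $1$ for the nodes stronger than $k$, variance $3$ for $k$, and variance $4$ for the weaker nodes. Set all other variances to $1$. Consider the point with $R_k=R_l=\frac12$ and all other rates zero.

*1) The point belongs to $\mathcal C$:* On subchannel 1, the transmitter sends one Gaussian codeword indexed by $(M_k,M_l)$. The relay decodes it if $R_k+R_l<C(3)=1$. In the next block it sends $M_l$ on subchannel 2, where both receivers decode it if $R_l<C(1)=\frac12$. Knowing $M_l$, receiver $k$ recovers $M_k$ from subchannel 1 if $R_k<C(3/3)=\frac12$.

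*2) The point does not belong to $\mathcal R$:* Every allocation has $S_1\le3$, $S_2\le1$, $F_2=0$ and $S_j=0$ for $j>2$. Hence every point of $\mathcal R(\pi)$ satisfies
$$R_k+R_l\le D_k+D_l\le c([0,3],3)+c([0,1],1)=1.$$
Equality forces $A_{k1}=[0,3]$, because $N_{l1}>N_{k1}$. Then $s_l=0$, and $g_m=0$ for all $m\ne k$. Since $k\not\succeq l$, the second constraint of (6) for receiver $l$ forces $R_l=0$. Consequently, every point of the convex hull $\mathcal R$ with $R_k+R_l=1$ has $R_l=0$. This proves Theorem 3.

The ties between variances are inessential. The rates of the scheme are continuous in the variances. By compactness of the set of allocations, the point stays a positive distance from $\mathcal R$ under small changes of the variances. The example therefore persists when all orders are realized by distinct variances.

## VII. Conclusion

We studied physically degraded relay broadcast channels whose degradation order varies across parallel subchannels. Theorem 1 gives the capacity region for two receivers and DM subchannels of Types II and III. Theorem 2 gives the capacity region of the Gaussian model (2), for any number of receivers and subchannels, when the orders are compatible. Theorem 3 shows that this formula extends to no other family of orders. In its example, a receiver gains by overhearing relayed bits meant for a receiver that is stronger on another subchannel. The capacity region for incompatible orders is left open.
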